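# A parity proof of the Dash–Günlük theorem on t-branch split cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of a theorem conjectured by Li and Richard (2008) and proved by Dash and Günlük (2013): for every $n \ge 2$, the Li–Richard set, which has $n$ integer variables and one continuous variable, has infinite rank with respect to $t$-branch split cuts when $t \le n-1$. The proof uses only convexity and the fact that fewer than $n$ homogeneous linear equations in $n$ unknowns have a nonzero solution modulo 2. It also exhibits a point that violates the target inequality and survives $k$ rounds of cuts.

## 1 Introduction and definitions

Cook, Kannan and Schrijver [1] found a mixed-integer set in three variables, two of them integer, whose convex hull is not reached by any finite number of rounds of split cuts. Li and Richard [6] extended the example to $n$ integer variables and introduced $t$-branch split cuts, which use $t$ splits at once. They proved that their set has infinite 2-branch split rank for $n \ge 3$, and conjectured that its $(n-1)$-branch split rank is infinite as well. Dash and Günlük [4] proved the conjecture. Later, Dash, Günlük and Morán [5] obtained an infinite rank result for the stronger family of $(n-1)$-dimensional lattice cuts. We give a self-contained proof of the theorem in [4] that also applies to lattice cuts.

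### 1.1 t-branch split cuts and closures

We work with points $(x,y) \in \mathbb{R}^n \times \mathbb{R}$, where $x$ is the vector of integer variables. For $\pi \in \mathbb{Z}^n$ and $\gamma \in \mathbb{Z}$, the corresponding *split set* is

$$S(\pi,\gamma) = \{(x,y) : \gamma < \pi^T x < \gamma+1\}.$$

A *$t$-branch split disjunction* is what remains after $t$ split sets are removed:

$$D = \mathbb{R}^{n+1} \setminus \bigcup_{i=1}^t S(\pi_i,\gamma_i).$$

The only property of $D$ needed in our proof is

$$\pi_1^T x, \ldots, \pi_t^T x \in \mathbb{Z} \quad\Longrightarrow\quad (x,y) \in D \ \text{ for all } y \in \mathbb{R}. \tag{1}$$

In particular, $D$ contains $\mathbb{Z}^n \times \mathbb{R}$.

For a compact convex set $Q \subseteq \mathbb{R}^{n+1}$, the inequalities valid for $\operatorname{conv}(Q \cap D)$ are called *$t$-branch split cuts*. The successive *$t$-branch split closures* of $Q$ are the compact convex sets

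$$Q_t^{[0]} = Q, \qquad Q_t^{[k+1]} = \bigcap_D \operatorname{conv}\big(Q_t^{[k]} \cap D\big),$$

where $D$ ranges over all $t$-branch split disjunctions. An inequality valid for $Q \cap (\mathbb{Z}^n \times \mathbb{R})$ has *infinite rank* if it is valid for none of these closures.

### 1.2 Earlier proofs

The continuous relaxation of the Li–Richard set is a pyramid over a simplex. As in [1] and [4], we show that a round of cuts leaves a lower pyramid over the same base. The difficulty is that one positive height must work for infinitely many disjunctions. For this it suffices that every disjunction spares a point of the simplex at least some fixed distance from its boundary.

Dash and Günlük find such a point in three stages. An induction on the dimension shows that $n-1$ split sets leave a part of the simplex with positive volume uncovered. A second induction, with a limiting argument and a finiteness lemma for split sets, bounds this volume from below uniformly. A surface area estimate then turns volume into distance from the boundary. The proof in [5] avoids volumes. As we recall it (we have not rechecked its details), it takes a real direction orthogonal to all the $\pi_i$, chooses an integer point and a step length suited to this direction, and estimates how far the resulting point is from the facets.

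We instead solve the equations $\pi_i^T z = 0$ modulo 2. Any nonzero solution gives the required point, namely the all-ones vector minus $z/2$, and no cases or limits arise. This is Lemma 2.1 below. It replaces Lemmas 2.1, 2.3 and 2.4 and Corollary 2.5 of [4]. The rest of our proof is a shortened form of the convexity argument in [4, Lemma 2.6 and Theorem 2.7].

Half-integral points are a familiar tool for ordinary split cuts (see Cornuéjols and Li [2]), and we claim no novelty when $n=2$. The closest use of parity known to us is by Dash and Dubey [3, Lemma 1 and Theorem 3]. They use linear algebra modulo 2 to round a half-integral point so that $t$ given linear forms become integral, and they deduce finite lower bounds on the rank of polytopes in the 0-1 cube.

## 2 Main result

Fix $n \ge 2$, let $e_1,\ldots,e_n$ be the unit vectors of $\mathbb{R}^n$, and let $\mathbf{1}$ be their sum. The simplex $X = \operatorname{conv}\{0, ne_1, \ldots, ne_n\}$ consists of the points at which the $n+1$ *slacks*

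$$s_0(x) = n - \sum_{j=1}^n x_j, \qquad s_j(x) = x_j \quad (j = 1,\ldots,n)$$

are nonnegative. The slacks are affine functions that sum to $n$, so each is at most $n$ on $X$.

Given a point $w$ in the interior of $X$ and a number $\epsilon > 0$, define

$$B = X \times \{0\}, \qquad Q = \operatorname{conv}\big(B \cup \{(w,\epsilon)\}\big), \qquad P = Q \cap (\mathbb{Z}^n \times \mathbb{R}).$$

The Li–Richard set, called $P_n$ in [4], is the case $w = \frac{n-1}{n}\mathbf{1}$. If $(x,y) \in Q$ and $y>0$, then all $n+1$ slacks of $x$ are positive. As they sum to $n$, they cannot all be integers. Hence $y \le 0$ is valid for $P$.

We first find the point that a disjunction spares.

**Lemma 2.1.** *Let $\pi_1,\ldots,\pi_t \in \mathbb{Z}^n$ with $t \le n-1$. There is a point $h \in X$, with all slacks at least $1/2$, such that $\pi_i^T h \in \mathbb{Z}$ for $i = 1,\ldots,t$.*

*Proof.* The system $\pi_i^T z \equiv 0 \pmod 2$, $i=1,\ldots,t$, has more unknowns than equations, so it has a nonzero solution $z \in \{0,1\}^n$. Let

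$$h = \mathbf{1} - z/2.$$

Then $\pi_i^T h = \pi_i^T \mathbf{1} - \pi_i^T z/2$ is an integer. Every coordinate of $h$ is $1/2$ or $1$, and $s_0(h) = \frac12\sum_j z_j \ge \frac12$. ∎

The next lemma moves a point of positive height to any interior position, losing a controlled factor in height.

**Lemma 2.2.** *Let $C$ be a convex set containing $B$ and a point $(a,\eta)$ with $a \in X$. If all slacks of $b$ are at least $\sigma > 0$, then $(b, \sigma\eta/n) \in C$.*

*Proof.* Let $\lambda = \sigma/n$. Summing the slacks of $b$ gives $(n+1)\sigma \le n$, so $0<\lambda<1$. Define $v$ by $b = \lambda a + (1-\lambda)v$. For every $j$,

$$(1-\lambda)s_j(v) = s_j(b) - \lambda s_j(a) \ge \sigma - \lambda n = 0.$$

Thus $v \in X$, and $(b,\lambda\eta) = \lambda(a,\eta) + (1-\lambda)(v,0) \in C$. ∎

The theorem follows by moving from $w$ to $h$ before a disjunction is applied, and back to $w$ afterwards.

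**Theorem 2.3.** *Let $n \ge 2$, $1 \le t \le n-1$ and $\epsilon>0$. Let $w$ be any interior point of $X$, let $\delta>0$ be its smallest slack, and put $\rho = \delta/(2n^2)$. Then*

$$(w,\rho^k\epsilon) \in Q_t^{[k]} \quad \text{for every integer } k \ge 0.$$

*In particular, the inequality $y \le 0$ has infinite $t$-branch split rank.*

*Proof.* We show by induction on $k$ that $Q_t^{[k]}$ contains $B$ and $(w,\rho^k\epsilon)$. For $k=0$ this is the definition of $Q$. Assume it for some $k$, and write $C = Q_t^{[k]}$ and $\eta = \rho^k\epsilon$.

Let $D$ be any $t$-branch split disjunction, and let $h$ be the point that Lemma 2.1 gives for its vectors $\pi_1,\ldots,\pi_t$. By Lemma 2.2 with $\sigma = 1/2$, the point $(h,\eta/(2n))$ lies in $C$. By (1), this point lies in $D$, and so do the vertices of $B$, which are integral. Therefore $\operatorname{conv}(C \cap D)$ contains $B$ and $(h,\eta/(2n))$. Applying Lemma 2.2 to this convex set with $\sigma = \delta$, we get

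$$\Big(w,\ \frac{\delta}{n}\cdot\frac{\eta}{2n}\Big) = (w,\rho^{k+1}\epsilon) \in \operatorname{conv}(C \cap D).$$

Neither $B$ nor this point depends on $D$, so $Q_t^{[k+1]}$ contains both. ∎

Taking $w = \frac{n-1}{n}\mathbf{1}$ and $t=n-1$ gives Theorem 2.7 of [4]. The general statement includes the extension to an arbitrary interior point noted there.

## 3 Concluding comments

The $t$-dimensional lattice closure studied in [5] is defined by replacing the disjunctions $D$ with the smaller sets $\{(x,y) : \pi_1^T x,\ldots,\pi_t^T x \in \mathbb{Z}\}$. These sets satisfy (1). Theorem 2.3 and its proof therefore hold unchanged for lattice closures with $t \le n-1$, which recovers the infinite rank result of [5].

The restriction $t \le n-1$ cannot be relaxed for this example. A point $(x,y) \in Q$ with $y>0$ has positive coordinates $x_j$ whose sum is less than $n$, so it lies in one of $S(e_1,0),\ldots,S(e_n,0)$. Hence $y \le 0$ is an $n$-branch split cut. Dash and Günlük ask whether other sets have infinite rank for $t$ growing faster than linearly in $n$. Our argument does not address that question, since Lemma 2.1 needs fewer equations than unknowns.
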